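# Finite-Time Breakdown of Propagation of Chaos in Contextual Flow Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lin, Liu and Rigollet proved that a continuous-depth transformer trained by online gradient descent on contexts of length $n$ stays close to its infinite-context counterpart for $c/\eta$ iterations, where $\eta$ is the step size and $c$ is a small constant. We show that $c$ cannot be taken arbitrarily large. For one softmax head and the squared loss, we construct bounded data streams on which *no algorithm* that sees contexts of length polynomial in $1/\eta$ can locate the infinite-context weights reached within $2/\eta$ iterations. These weights remain bounded in $L^p$ along depth for every $p<3$. The exponent is sharp: a bound in $L^3$ restores propagation of chaos on every finite horizon. A breakdown also occurs for i.i.d. data. For an explicit family of classification problems, we determine exactly when the gradient flow blows up in finite time. Propagation of chaos holds at rate $n^{-1/2}$ before that time and fails as it is approached, however long the context.

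## 1. Introduction

A transformer moves a distinguished token $x_0\in\mathbb R^d$ under the influence of a context, represented by a probability measure $\mu_0$. In continuous depth this gives the *contextual flow map* of [CLLR]:

$$
\dot x_s=\mathcal V(x_s,\mu_s;\theta(s)),\qquad \partial_s\mu_s+\nabla\cdot\big(\mu_s\,\mathcal V(\cdot,\mu_s;\theta(s))\big)=0,\qquad s\in[0,1].
\tag{1}
$$

Its output is denoted $x_1(x_0,\mu_0;\theta)$. We take the self-attention field

$$
\mathcal V(x,\mu;\theta)=\frac{\int e^{\langle Qx,Ky\rangle}\,Vy\,\mu(dy)}{\int e^{\langle Qx,Ky\rangle}\,\mu(dy)},\qquad \theta=(Q,K,V).
$$

A model with context length $n$ sees only the empirical measure $\widehat\mu_0$ of $n$ independent draws from $\mu_0$. It is shown in [CLLR] that this substitution changes the output little (*forward* propagation of chaos) and changes the training trajectory little (*backward* propagation of chaos). Unless the ridge penalty is large, the backward result covers only a short training time $k\eta\le c$. One might expect it to persist up to any time $T$, with a constant depending on $T$. This is the question we address:

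> *Given a finite training time, does a sufficiently long context always reproduce infinite-context training, uniformly in the step size?*

The answer is no. The sensitivity of (1) is governed by $\int_0^1|Q||K||V|\,ds$, which is cubic in the weights. The ridge penalty and the decrease of the loss control only $\int_0^1|\theta|^2ds$. We show that training can exploit this gap by building, in finite time, a thin layer that amplifies arbitrarily small sampling errors.

**Related work.** The measure formulation of attention comes from [SABP], and its dynamics along depth were studied in [GLPR]. Finite-context errors at fixed weights are quantified in [BB, BLPV]. The closest work is [CLLR], whose model and training rule we adopt.

Existing continuous-depth training theories have a device that keeps the weights under control. Marion et al. [MWSB] clip the gradient in their finite-time result. Herty and Liu [HL] assume a compact parameter set. Gibson and Reisinger [GR] observe that the growth of attention in its weights exceeds what an $\ell^2$ penalty controls, and use AdamW to confine them. Barboni et al. [BHFP] prove well-posedness of the gradient flow after fixing $K=\mathrm{Id}$, for reasons they describe as mainly technical. Our results show what can happen without such a device.

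The variational estimate behind our positive result is a version of the polynomial Lipschitz bounds in [BHFP, GR]. Superlinear growth of products of three trained factors is familiar from deep linear models [GSD]. Concentration at bounded energy is familiar from the harmonic map flow [CDY]. Our statistical lower bound ends with Le Cam's two-point argument [T, Ch. 2].

**Our contributions.**

- **(C1)** *A lower bound for every algorithm.* Within $2/\eta$ steps, the infinite-context model can become impossible to estimate from contexts of length $\eta^{-\gamma}$, for any fixed $\gamma$ (Theorem 1).
- **(C2)** *The critical norm.* This happens with weights bounded in $L^p$ for all $p<3$. It cannot happen with weights bounded in $L^3$ (Theorem 2).
- **(C3)** *Blow-up for a fixed data law.* For a one-parameter family of data laws and a constant initialization, we find the exact threshold for finite-time blow-up of the gradient flow (Theorem 3).
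- **(C4)** *The exact horizon.* In that family, propagation of chaos ends precisely at the blow-up time (Theorem 4).

**Assumptions.** Throughout, $d\ge4$ and all entries of $Q,K,V$ are trained. The data are bounded, the initialization is smooth in depth, and $\nabla_x\ell$ is Lipschitz. Our examples therefore satisfy Assumptions A and B of [CLLR], in the localized form verified there for attention.

**Notation.** Matrices carry the Frobenius norm, and $L^p$ norms are taken in depth. We write $e_i$ for the standard basis and $[x]_i=\langle x,e_i\rangle$. A dot denotes $\partial_s$, and $t$ denotes training time. Data are *in $B_R$* if the tokens, the labels and the supports of the contexts lie in the ball of radius $R$.

## 2. Main results

**Loss functional.** Set $\mathcal L(\theta;\mu_0,x_0,y_0)=\ell(x_1(x_0,\mu_0;\theta),y_0)$, and let $\nabla\mathcal L$ be its gradient in $L^2$. We use one result from [CLLR, Section 4.2 and Appendices B, E]. For data in $B_R$ and paths bounded by $M$, the gradient is uniformly bounded, and

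$$
\|\nabla\mathcal L(\theta;\mu,x,y)-\nabla\mathcal L(\tilde\theta;\tilde\mu,\tilde x,\tilde y)\|_{L^\infty}\le C\big(\|\theta-\tilde\theta\|_{L^\infty}+W_1(\mu,\tilde\mu)+|x-\tilde x|+|y-\tilde y|\big),
\tag{2}
$$

where $C=C(R,M,\ell)$. The Lipschitz continuity in depth assumed there is not used in the proof of (2).

**Online gradient descent.** Given a stream $(x_0^k,\mu_0^k,y_0^k)_k$ and a ridge parameter $\lambda\in[0,\eta^{-1})$, the population iterates of online gradient descent (OGD) are

$$
\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta\,\nabla\mathcal L(\theta_k;\mu_0^k,x_0^k,y_0^k).
$$

The empirical iterates $\widehat\theta_k$ start from the same $\theta_0$ and use $\widehat\mu_0^k$, sampled afresh at each step. An *$n$-context estimator* is any function, possibly randomized, of the tokens $x_0^k$, the labels $y_0^k$, and the $n$ draws from each $\mu_0^k$.

### 2.1. A lower bound along online gradient descent

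**Theorem 1 (No algorithm tracks infinite-context training).** *Let $\ell(x,y)=\frac12|x-y|^2$. There is a smooth initialization $\theta_0$ with the following property. For all $\lambda\ge0$ and $\gamma>0$ there are $R,c,\eta_0>0$ such that, for every $\eta\le\eta_0$, there exist two streams in $B_R$, of common length $N\le2/\eta$, satisfying:*

*(i) On both streams, $|\theta_k(s)|\le6s^{-1/3}$ for all $k\le N$ and $s\in(0,1]$.*

*(ii) For every $n\le\eta^{-\gamma}$ and every $n$-context estimator $\tilde\theta$, on at least one of the streams,*

$$
\mathbb P\big(\|\tilde\theta-\theta_N\|_{L^1}\ge c\big)\ge\tfrac13 .
$$

*The same lower bound holds for estimating the single prediction $x_1(0,\delta_{e_2};\theta_N)$.*

The envelope in (i) misses $L^3$ only by a logarithm. That logarithm is necessary.

**Theorem 2 ($L^3$ suffices).** *Consider a stream in $B_R$ of length $N\le T/\eta$. Suppose that $\|\theta_0\|_{L^\infty}\le B$ and $\max_{k\le N}\|\theta_k\|_{L^3}\le B$. Then, with $C=C(R,B,T,\ell)$,*

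$$
\mathbb E\Big[1\wedge\max_{k\le N}\|\theta_k-\widehat\theta_k\|_{L^\infty}\Big]\le C\max_{k<N}\mathbb E\,W_1(\mu_0^k,\widehat\mu_0^k).
$$

The right-hand side is $O(n^{-1/d})$ in general, and $O(n^{-1/2})$ for contexts with a bounded number of atoms. The contexts in Theorem 1 have at most eight atoms. Both proofs are in Appendix B. We make three comments.

*Horizon.* Take $\gamma=1$, $\eta=1/n$ and $\tilde\theta=\widehat\theta_N$. Then the backward theorem of [CLLR] fails on the horizon $2/\eta$. A slower rate, the weaker norm $L^1$, or a debiased training rule would not repair it.

*Regularization.* Theorem 1 allows every $\lambda$, with $R$ depending on $\lambda$. Thus the ridge threshold in [CLLR] must grow with the data radius.

*Factorization.* The proof of Theorem 2 needs only a bound on $\int|V|(1+|Q||K|)\,ds$. If $K$ is frozen, an $L^2$ bound provides this, and Theorem 1 has no analogue.

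### 2.2. Breakdown for independent samples

The streams in Theorem 1 change over time. We now fix a data law and set $\lambda=0$.

For scalar paths $q,v$, let $\Theta(q,v)$ be the parameter path

$$
Q=q\,e_1e_1^\top+e_3e_3^\top,\qquad K=q\,e_1e_2^\top+e_3e_4^\top,\qquad V=v\,e_1e_2^\top .
$$

Its attention score is $q^2[x]_1[y]_2+[x]_3[y]_4$.

Fix $b>0$ with $\cosh b=e^2$. For $L>0$ and $|\delta|\le1$, let $\mu_{L,\delta}$ be the law of

$$
L\sigma e_2+\sigma'(e_3+b\iota e_4).
$$

Here $\sigma\in\{\pm1\}$ and $\iota\in\{0,1\}$ satisfy

$$
\mathbb P(\sigma)\propto e^{\delta\sigma},\qquad \mathbb P(\iota=1\mid\sigma)=\frac{e^{1-\delta\sigma}-1}{e^2-1},
$$

and $\sigma'$ is an independent uniform sign. For $\delta\in[-\infty,\infty]$, let $\mu^\circ_\delta$ give mass $(1\pm\tanh\delta)/2$ to $\pm4e_2$.

Choose a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac1{32}]$ and $1$ on $[\frac1{16},\infty)$. The loss is the squared error of the predicted class probability,

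$$
\ell(x,y)=\big(\chi([x]_1)-\chi([y]_1)\big)^2 .
$$

For $a\in(0,1]$ and $U$ uniform on $(0,1)$, draw the samples independently according to

$$
(x_0,\mu_0,y_0)=\begin{cases}(U^{1/a}e_1,\ \mu_{1,-1},\ e_1)&\text{with probability }1/5,\\ (0,\ \mu_0^\circ,\ 0)&\text{with probability }4/5.\end{cases}
\tag{3}
$$

Let $\mathcal R=\mathbb E\mathcal L$. Let $\vartheta_t$ solve $\partial_t\vartheta_t=-\nabla\mathcal R(\vartheta_t)$ from $\theta_0=\Theta(8,8)$, with maximal existence time $T_*$ in the space of continuous paths.

**Theorem 3 (Finite-time blow-up).** *We have $T_*<\infty$ if and only if $a<1/2$. In that case $\|\vartheta_t\|_{L^\infty}\to\infty$ as $t\uparrow T_*$, while $\|\vartheta_t\|_{L^2}$ stays bounded.*

**Theorem 4 (The exact horizon).** *Let $a<1/2$, and run OGD on (3) from $\theta_0$. There are $\varepsilon>0$ and $n_0$ such that the following hold.*

*(i) Before blow-up. For each $T<T_*$ there is $C_T$ such that, for all large $n$,*

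$$
\lim_{\eta\to0}\mathbb P\Big(\max_{k\le T/\eta}\|\theta_k-\widehat\theta_k\|_{L^\infty}\le C_Tn^{-1/2}\Big)=1 .
$$

*(ii) Backward pass. For every $n\ge n_0$ there is $t_n<T_*$ such that*

$$
\lim_{\eta\to0}\mathbb P\big(\|\theta_{\lfloor t_n/\eta\rfloor}-\widehat\theta_{\lfloor t_n/\eta\rfloor}\|_{L^\infty}>\varepsilon\big)=1 .
$$

*(iii) Forward pass. For every odd $n$ and all $t$ sufficiently close to $T_*$, every empirical measure $\widehat\mu$ of $n$ draws from $\mu_0^\circ$ satisfies*

$$
|x_1(0,\widehat\mu;\vartheta_t)-x_1(0,\mu_0^\circ;\vartheta_t)|\ge\tfrac1{16}.
$$

The proofs are in Appendices C and D.

## 3. The reduced equation

Both constructions rest on an exact reduction to a scalar equation. Coordinates $3$ and $4$ serve to keep the context still: its own tokens see it as balanced, while the distinguished token sees the bias $\delta$.

**Proposition 5 (Reduction).** *Let $\theta=\Theta(q,v)$, $\mu_0=\mu_{L,\delta}$ and $x_0=X_0e_1$. Put $f(u)=L\tanh(Lu+\delta)$. Then $\mu_s=\mu_0$ and $x_s=X_se_1$, where*

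$$
\dot X=v\,f(u),\qquad u=q^2X .
\tag{4}
$$

*Set $G_s=\exp\big(-\int_0^svq^2f'(u)\big)$ and $P_s=G_s/G_1$. The gradient of $[x_1]_1$ vanishes in all entries except $(Q_{11},K_{12},V_{12})$, where it equals*

$$
P_s\,\big(vqXf'(u),\ vqXf'(u),\ f(u)\big).
\tag{5}
$$

Training without ridge therefore preserves the form $\Theta(q,v)$ whenever $\nabla_x\ell$ is parallel to $e_1$.

**A self-similar solution.** For the context $\mu_{1,-1}$, the function $f$ is

$$
m(u)=\tanh(u-1),\qquad\text{and we set}\quad h(u)=u\,m'(u).
$$

The equation $h(u_*)=2m(u_*)$ reads $u_*=\sinh(2u_*-2)$, and it has a root in $(\frac32,2)$. Put $m_*=m(u_*)$ and $\kappa=(u_*/3m_*)^{1/3}\in(0.6,1.2)$. Define

$$
\bar v_\tau(s)=\kappa(s+\tau)^{-1/3},\qquad \bar q_\tau=\sqrt2\,\bar v_\tau,\qquad \bar X_\tau=u_*/\bar q_\tau^{\,2}.
\tag{6}
$$

Then $\bar X_\tau$ solves (4) with $u\equiv u_*$, and

$$
\bar v_\tau\bar q_\tau^{\,2}m'(u_*)=\frac4{3(s+\tau)}.
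$$

Hence (5) is a positive multiple of $-\partial_\tau(\bar q_\tau,\bar q_\tau,\bar v_\tau)$. Training on this trajectory with a bounded residual drives $\tau$ to zero at unit speed. Theorem 1 follows this solution until $\tau$ is a small power of $\eta$, and then presents a context whose bias is too small to detect.

## 4. Instability estimates

For the law (3) we have no explicit solution, and we use three estimates instead. Samples of the second type have output $0$ and zero gradient along $\Theta(q,v)$, so $\vartheta_t=\Theta(q,v)$ for some $q,v$ depending on $t$.

For $y\in[\frac1{32},\frac1{16}]$, let $X^y$ solve (4) with $f=m$ and *terminal* value $X_1^y=y$. Define $u^y$ and $G^y$ accordingly. Only these trajectories contribute to the gradient.

**Proposition 6 (Shape of the weights).** *For $t<T_*$, the paths $q,v$ are nondecreasing in $t$ and nonincreasing in $s$. Moreover, $u_s^y\ge1$ for all $s,y$, and*

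$$
-\dot q-\dot v+v^2q^2\ge q^4/36 .
\tag{7}
$$

Inequality (7) prevents $v$ from being much smaller than $q$, except on a short range of depths. This yields a lower bound on the gradient at every scale.

**Proposition 7 (Gradient lower bound).** *There is an absolute constant $c>0$ such that, whenever $t<T_*$ and $X_0^y\ge\xi=2^{-j}$ with $j\ge5$,*

$$
\int_0^1G_s^y\Big(m(u_s^y)+\frac vq\,h(u_s^y)\Big)\frac{ds}{s+\xi^{3/2}}\ge\frac c{\sqrt j}.
$$

It follows that $X_0^y$ passes through the dyadic scales in summable time when $a<1/2$. The last estimate says that the resulting layer amplifies any bias, and that no small change of the weights prevents it.

**Proposition 8 (Robust amplification).** *Let $a<1/2$. There is $\varepsilon>0$ such that, for every $\delta\in(0,\infty]$ and all $t$ sufficiently close to $T_*$,*

$$
\|\tilde\theta-\vartheta_t\|_{L^\infty}\le\varepsilon\quad\Longrightarrow\quad[x_1(0,\mu^\circ_\delta;\tilde\theta)]_1\ge\tfrac1{16}.
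$$

Here $\tilde\theta$ need not have the form $\Theta(q,v)$. Such weights have a large finite-context risk. Finite-context training decreases that risk, so it must separate from $\vartheta_t$.

## 5. Conclusion

Propagation of chaos for trained attention can end at a finite training time, and $L^3$ is the critical norm in depth. Our two examples are complementary. The first uses the squared loss and applies to all algorithms, but has a prescribed stream. The second has i.i.d. data, but uses a nonconvex loss and an unbounded density of distinguished tokens. We do not know whether blow-up occurs for a finite dataset with a convex loss, or in the presence of layer normalization.

## Appendix A. The reduced equation: proof of Proposition 5

A context token has $[z]_1=0$ and $[z]_3=\pm1$. The total attention it gives to the tokens of sign $\sigma$ is proportional to

$$
e^{\delta\sigma}\,\mathbb E[\cosh(b\iota)\mid\sigma]=e .
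$$

Its attention average therefore has second coordinate zero, so the token does not move. By symmetry, that average equals $[z]_3$ times a fixed vector in $\mathrm{span}(e_3,e_4)$.

The token $Xe_1$ attends according to $\mu_0$ tilted by $e^{uL\sigma}$. Under this law $\sigma'$ is still an independent uniform sign, so

$$
\mathbb E_u[y]=f(u)e_2,\qquad \mathrm{Cov}_u([y]_2,y)=f'(u)e_2 .
\tag{8}
$$

This proves (4).

Now perturb $\theta$ in an arbitrary direction, and write $\Delta$ for first variations. The second row of $V$ vanishes. Hence the second coordinate of a context token varies only through $\Delta V$ applied to its attention average, and $[\Delta y]_2=\sigma'c_s$ for a scalar $c_s$ common to all context tokens.

For the distinguished token,

$$
\partial_s[\Delta x]_1=[\Delta V\,\mathbb E_uy]_1+v\,\mathbb E_u[\Delta y]_2+v\,\mathrm{Cov}_u\big([y]_2,\Delta\langle Qx,Ky\rangle\big),
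$$

where

$$
\Delta\langle Qx,Ky\rangle=\langle\Delta Q\,x+Q\Delta x,Ky\rangle+\langle Qx,\Delta K\,y\rangle+u[\Delta y]_2 .
$$

Both terms containing $[\Delta y]_2$ vanish after averaging over $\sigma'$. Using (8) and $Ke_2=qe_1$, we obtain

$$
\partial_s[\Delta x]_1=vq^2f'(u)[\Delta x]_1+vqXf'(u)(\Delta Q_{11}+\Delta K_{12})+f(u)\Delta V_{12}.
$$

Variation of constants gives (5). ∎

## Appendix B. Online gradient descent: proofs of Theorems 1 and 2

### B.1. Following the self-similar solution

Take $\lambda=0$ until Section B.4. Start from $\theta_0=\Theta(\bar q_1,\bar v_1)$ and put $\tau_k=1-k\eta$.

Given $\theta_k=\Theta(q,v)$ and $\tau=\tau_k$, let $X$ solve (4) with $f=m$ and $X_1=\bar X_\tau(1)$. Present the sample

$$
\big(X_0e_1,\ \mu_{1,-1},\ (X_1+r)e_1\big),\qquad r=\frac{\kappa}{3m_*}\,\tau^{-4/3}G_1 .
$$

This defines a deterministic stream. By (5), the new weights are

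$$
v_+=v+\frac{\eta\kappa\,G\,m(u)}{3m_*\tau^{4/3}},\qquad q_+=q+\frac{\eta\kappa\,G\,v\,h(u)}{3m_*\tau^{4/3}\,q}.
\tag{9}
$$

Let $\epsilon_k$ be the larger of $\|v/\bar v_\tau-1\|_{L^\infty}$ and $\|q/\bar q_\tau-1\|_{L^\infty}$. Suppose that $\epsilon_k$ is below a small absolute constant and that $\eta\le\tau/2$. Constants in this section are absolute.

The ratio $Z=X/\bar X_\tau$ satisfies $Z_1=1$ and

$$
\dot Z=\frac2{3(s+\tau)}\left[\frac v{\bar v_\tau}\,\frac{m(u_*Zq^2/\bar q_\tau^{\,2})}{m_*}-Z\right].
$$

Since $h(u_*)=2m_*$, the bracket equals $(Z-1)+O(\epsilon_k+(Z-1)^2)$. An interval $|Z-1|\le C\epsilon_k$ is therefore invariant when we integrate backward in depth. With $w=(s+\tau)/\tau\ge1$, it follows that

$$
u_s=u_*+O(\epsilon_k),\qquad G_s=w^{-4/3+O(\epsilon_k)} .
\tag{10}
$$

For $|x|\le\frac12$ we have $|w^{-1+x}-w^{-1}|\le|x|\,w^{-1/2}\log w\le|x|$. So by (9), both $(v_+-v)/\bar v_\tau$ and $(q_+-q)/\bar q_\tau$ equal

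$$
\frac\eta{3\tau}\big(w^{-1}+O(\epsilon_k)\big).
$$

The exact profile satisfies $\bar v_{\tau-\eta}/\bar v_\tau=1+\eta/(3\tau w)+O(\eta^2/\tau^2)$, and so does $\bar q$. Subtracting gives

$$
\epsilon_{k+1}\le(1+C_0\eta/\tau_k)\,\epsilon_k+C_0\eta^2/\tau_k^2 .
$$

Since $\epsilon_0=0$, we obtain $\epsilon_k\le C_0\eta\,\tau_k^{-C_0-1}$.

Put $\alpha=1/(2C_0+2)$, and let $k_1$ be the last index with $\tau_k\ge\eta^\alpha$. For small $\eta$, induction gives $\epsilon_k\le C_0\sqrt\eta$ for all $k\le k_1$. By (10), the residuals $r$ are bounded, and hence so are all the samples.

From now on let $\tau=\tau_{k_1}\in[\eta^\alpha,2\eta^\alpha]$ and $\omega(s)=(s+\tau)^{-1/3}$. At step $k_1$ we have $\omega/2\le q,v\le2\omega$.

### B.2. An undetectable bias

Put $\delta=\eta^{\gamma+2}$ and $s_1=\tau^{4/5}$. Fix $L\ge8$ with $\alpha(L/6-1)/5>\gamma+2$. Constants may now depend on $L$.

**Lemma 9.** *Let $\eta$ be small and suppose that $\omega/2\le q,v\le3\omega$. For the input $(0,\mu_{L,\delta})$, all three entries of (5) lie in $[0,C_1\omega]$, and the last is at least $1$ on $[s_1,1]$.*

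*Proof.* Equation (4) gives $0\le X\le5L\omega^{-2}$. Let $\zeta=\omega^2X$, so that $Lu\ge\zeta$. While $\zeta\le1$, the bound $\tanh x\ge x/3$ on $[0,2]$ gives

$$
\dot\zeta\ge\frac{\frac L2\tanh(\zeta+\delta)-\zeta}{s+\tau}\ge\Big(\frac L6-1\Big)\frac{\zeta+\delta}{s+\tau}.
$$

By the choice of $L$, we have $\delta\,\tau^{-(L/6-1)/5}>2$ for small $\eta$. Thus $\zeta$ reaches $1$ before depth $s_1$, and it cannot fall below $1$ afterwards.

*Depths $s\ge s_1$.* Here $u\ge\frac14$, so $P_sf(u)\ge f(u)\ge1$. Also

$$
\frac{uf'(u)}{f(u)}=\frac{2Lu}{\sinh(2Lu+2\delta)}\le\frac14 .
$$

Hence $vq^2f'(u)\le\dot X/(4X)$, and

$$
P_s\le(X_1/X_s)^{1/4}\le C\omega(s)^{1/2}.
\tag{11}
$$

In particular $P_sf(u)\le C\omega(s)$.

*Depths $s\le s_1$.* Put $c_0=\delta/(9L\omega(0)^2)$. The inequalities $x\operatorname{sech}^2x\le\tanh x\le x$ give

$$
vq^2f'(u)\le\frac{\dot X}{X+c_0},\qquad f(u)\le9L^2\omega(0)^2(X+c_0).
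$$

Together with (11), they imply

$$
P_sf(u_s)\le C\omega(0)^2P_{s_1}(X_{s_1}+c_0)\le C\omega(0)^2\omega(s_1)^{-3/2}.
$$

Since $\omega(0)^2\le C\omega(s_1)^{5/2}$, this is at most $C\omega(s)$.

Finally, $uf'(u)\le f(u)$ and $v/q\le6$, so the first two entries of (5) are at most six times the last. ∎

### B.3. The two streams

Take $C_1\ge1$, and put $k_2=\lfloor1/(C_1\eta)\rfloor$ and $N=k_1+k_2\le2/\eta$. Both streams begin with the $k_1$ samples of Section B.1.

The first stream continues with $k_2$ inputs $(0,\mu_{L,\delta})$, each labeled by the current population output plus $e_1$. By Lemma 9 and induction, $\omega/2\le q,v\le3\omega$ throughout, and the labels are bounded. The path $v$ never decreases, and it gains at least $k_2\eta$ on $[s_1,1]$.

The second stream has the same labels, but its inputs are $(0,\mu_{L,0})$. For these, $X\equiv0$ and (5) vanishes. The weights do not move.

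On both streams, $|\theta_k|^2=2q^2+v^2+2\le29s^{-2/3}$, which is (i).

The measures $\mu_{L,\delta}$ and $\mu_{L,0}$ have the same atoms, with masses differing by $O(\delta)$. The laws of all the observations thus differ in total variation by at most

$$
Cnk_2\delta\le C\eta\le\tfrac13 .
$$

On the other hand, the two final values of $\int_0^1V_{12}\,ds$ differ by at least $(1-s_1)k_2\eta\ge1/(2C_1)$. Put $c=1/(4C_1)$. The events that an estimate lies at distance less than $c$ from each of the two values are disjoint. Their probabilities, under the respective streams, therefore sum to at most $\frac43$, and one of them is at most $\frac23$.

This proves (ii), because $\int V_{12}$ is $1$-Lipschitz in $L^1$ and equals $[x_1(0,\delta_{e_2};\theta_N)]_1$.

### B.4. Adding the ridge penalty

For $\varrho\in(0,1]$, let

$$
D=\mathrm{diag}(\varrho^{-1/2},\varrho^{-3/2},\varrho^{-1},\varrho^{-1},1,\dots,1),\qquad E=\mathrm{diag}(\varrho^{-1/2},1,\dots,1).
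$$

A change of variables in (1) gives

$$
x_1\big(Dx_0,D_\#\mu_0;(Q,K,V)\big)=D\,x_1\big(x_0,\mu_0;(EQD,\,E^{-1}KD,\,D^{-1}VD)\big).
$$

This map on parameters rescales each entry separately, and it sends $\varrho\,\Theta(q,v)$ to $\Theta(q,v)$. So the gradient of $[x_1]_1$ at $\varrho\,\Theta(q,v)$, on the rescaled input, is $\varrho^{-3/2}$ times (5).

At step $k$, rescale the input using $\varrho_k=(1-\eta\lambda)^k\ge e^{-4\lambda}$. Choose the label so that the residual on the first stream is $\varrho_k^{3/2}\varrho_{k+1}$ times its former value. Use the same label on the second stream. On both streams, the iterates with ridge are then exactly $\varrho_k$ times the former iterates. The data remain bounded, and $c$ is multiplied by $e^{-4\lambda}$. This completes the proof of Theorem 1. ∎

### B.5. Proof of Theorem 2

Suppose $\|\theta\|_{L^3}\le B$. All tokens stay in the ball of radius $R'=Re^B$. Perturb $\theta$, and let $\mathsf D(s)$ be the largest norm of the first variation of a token, whether distinguished or contextual. The variation of every score is at most

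$$
2R'|Q||K|\mathsf D+R'^2\big(|K||\Delta Q|+|Q||\Delta K|\big).
$$

The variation of an attention average is $\mathbb E[\Delta y]+\mathrm{Cov}(y,\Delta\mathrm{score})$. Hence

$$
\dot{\mathsf D}\le|V|\big(1+2R'^2|Q||K|\big)\mathsf D+R'|\Delta V|+R'^3|V|\big(|K||\Delta Q|+|Q||\Delta K|\big).
$$

The coefficient of $\mathsf D$ has bounded integral. By Grönwall's inequality, at every depth,

$$
|\nabla_V\mathcal L|\le C,\qquad|\nabla_Q\mathcal L|\le C|V||K|,\qquad|\nabla_K\mathcal L|\le C|V||Q|.
$$

Along population OGD, it follows that $|V_k|\le B+CT$. Then $|Q_k|+|K_k|$ grows by a factor of at most $1+C\eta$ per step. Thus $\max_{k\le N}\|\theta_k\|_{L^\infty}\le M(R,B,T,\ell)$.

Let $d_k=\|\theta_k-\widehat\theta_k\|_{L^\infty}$. While $d_k\le1$, estimate (2) with the bound $M+1$ gives

$$
d_{k+1}\le(1+C\eta)d_k+C\eta\,W_1(\mu_0^k,\widehat\mu_0^k).
$$

Therefore $1\wedge\max_kd_k\le Ce^{CT}\eta\sum_{k<N}W_1(\mu_0^k,\widehat\mu_0^k)$. Taking expectations finishes the proof. ∎

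## Appendix C. Blow-up: proofs of Propositions 6, 7 and Theorem 3

### C.1. The gradient flows

Let $\widehat{\mathcal R}(\theta)=\mathbb E\mathcal L(\theta;\widehat\mu_0,x_0,y_0)$, and let $\widehat\vartheta_t$ be its gradient flow from $\theta_0$.

**Lemma 10.** *Both flows are uniquely defined and can be continued as long as they are bounded in $L^\infty$. They are continuously differentiable curves in $C^1([0,1])$. On any compact interval of existence, the corresponding OGD iterates converge to them as $\eta\to0$, uniformly in time and depth, in probability.*

*Proof.* The first assertion follows from (2) and Picard's theorem.

Every context has at most eight atoms, so the tokens and their adjoints solve a finite system of ODEs with smooth right-hand side. The gradient at depth $s$ is a smooth function of these variables and of $\theta(s)$. It is thus locally Lipschitz on $C^1$, and

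$$
\|\partial_s\nabla\mathcal L\|_{L^\infty}\le C(\|\theta\|_{L^\infty})\big(1+\|\dot\theta\|_{L^\infty}\big).
$$

Picard's theorem in $C^1$ and Grönwall's inequality give the second assertion.

For the last, evaluate the $k$th sample gradient on the flow at time $k\eta$, and subtract its mean. The resulting functions $\Xi_k$ are independent, centered, uniformly bounded and uniformly Lipschitz in depth. Kolmogorov's maximal inequality on a finite net of depths gives

$$
\max_{k\le T/\eta}\Big\|\eta\sum_{i<k}\Xi_i\Big\|_{L^\infty}\to0\quad\text{in probability}.
$$

We conclude by (2) and the discrete Grönwall inequality, stopped when the iterates are at distance one from the flow. ∎

Let $\rho(x)=ax^{a-1}\mathbf 1_{(0,1)}(x)$ be the density of $U^{1/a}$. Let $\nu(dy)=2(1-\chi)\chi'\,dy$, a probability measure on $[\frac1{32},\frac1{16}]$. For a function $\varphi$, define

$$
\mathsf A[\varphi](s)=\frac15\int\rho(X_0^y)\,G_s^y\,\varphi(u_s^y)\,\nu(dy),\qquad\mathsf M=\mathsf A[m],\qquad\mathsf H=\mathsf A[h].
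$$

We average (5) and change variables from $X_0$ to $y=X_1$, using $dX_0=G_1\,dy$. While $q>0$, the population flow becomes

$$
\partial_tv=\mathsf M,\qquad\partial_tq=v\,\mathsf H/q .
\tag{12}
$$

We need a few facts about $m$. We have $h'=m'(1-2um)$, and

$$
\psi:=m'h-mh'=m'\big(u(1+m^2)-m\big).
$$

For $u\ge0$, both $h$ and $\psi$ are nonnegative. For $u\ge1$,

$$
m\ge0,\qquad m+h\ge1,\qquad uh\le2,\qquad\psi\ge\tfrac34h .
\tag{13}
$$

The last three inequalities follow from $m+1-m^2\ge1$, $\cosh^2(u-1)\ge u^2/2$ and $1+m^2-m\ge\frac34$, respectively.

### C.2. Proof of Proposition 6

Work on the maximal time interval on which $q,v>0$. Since $\dot X<0$ whenever $X\le0$, every $X^y$ is positive. Hence $\mathsf H\ge0$ and $\mathsf A[\psi]\ge0$.

Put $D_q=-\dot q$ and $D_v=-\dot v$. Along a trajectory,

$$
\dot u=-2uD_q/q+vq^2m(u),\qquad\dot G=-vq^2m'(u)G .
\tag{14}
$$

Consequently $\dot{\mathsf M}=-2D_q\mathsf H/q$ and $\dot{\mathsf H}=-2D_q\mathsf A[uh']/q-vq^2\mathsf A[\psi]$. Differentiating (12) in depth gives

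$$
\partial_tD_v=\frac{2\mathsf H}qD_q,\qquad
\partial_tD_q=\frac{\mathsf H}qD_v+\frac v{q^2}\mathsf A[h-4umh]\,D_q+v^2q\,\mathsf A[\psi].
\tag{15}
$$

At each depth, this is a linear system with nonnegative off-diagonal coefficients, nonnegative forcing and zero initial data. Thus $D_q,D_v\ge0$.

By (12), $q$ is nondecreasing in time, so $u_1^y\ge64/32>1$. By (14), $\dot u<0$ whenever $0<u<1$. Therefore $u^y\ge1$ at all depths, and $\mathsf M\ge0$. It follows that $q,v\ge8$, so the interval under consideration is all of $[0,T_*)$.

To prove (7), let $W=D_q+D_v+v^2q^2-q^4/36$, which is positive at $t=0$. From (12), (13) and (15),

$$
\partial_tW\ge\frac{\mathsf H}q\Big(D_q+D_v+\frac34v^2q^2-\frac19vq^3\Big)+2v\mathsf M\Big(q^2-\frac{4D_q}{q^2}\Big).
$$

Where $W\le0$, we have $D_q\le q^4/36$ and $v\le q/6$. The second term is then nonnegative, and $\frac19vq^3\le\frac34\cdot q^4/36$. So $\partial_tW\ge\frac{3\mathsf H}{4q}W$ there. By Grönwall's inequality, $W$ cannot become negative. ∎

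### C.3. Proof of Proposition 7

Drop the superscript $y$, and call the integral $I$. The trajectory $X$ is nondecreasing and $X_1\le\frac1{16}$. Hence there is a first depth $S\in(0,1]$ with $S=64X_S^{3/2}$. For $s\le S$,

$$
s+\xi^{3/2}\le\min\big(65X_s^{3/2},\,2S\big).
\tag{16}
$$

*Case 1: $G_S\ge\frac12$.* Let $\mathcal E=\{s\le S:v<q/12\}$. On $\mathcal E$, inequality (7) gives

$$
-\partial_s(q+v)\ge q^4/48\ge(q+v)^4/69 .
$$

So the nondecreasing function $(q+v)^{-3}$ has slope at least $1/23$ on $\mathcal E$. Since $q^2X\ge1$,

$$
|\mathcal E|\le23\,q(S)^{-3}\le23X_S^{3/2}<S/2 .
$$

On the rest of $[0,S]$, (13) gives $m+vh/q\ge\frac1{12}$. By (16), $I\ge\frac1{96}$.

*Case 2: $G_S<\frac12$.* We have $-\dot G=Gvh/X$, and therefore $Gvh/q=(-\dot G)X^{3/2}u^{-1/2}$. By (16),

$$
I\ge\frac1{65}\int_0^S(-\dot G)\,u^{-1/2}\,ds .
$$

Where $u\ge12j$, we have $h\le1/(6j)$ and $m\ge\frac23$, so $-\dot G\le\dot X/(4jX)$. These depths contribute at most $\log(1/\xi)/(4j)\le\frac14$ to the integral $\int_0^S(-\dot G)\,ds$, which exceeds $\frac12$. Hence $I\ge1/(260\sqrt{12j})$. ∎

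### C.4. Proof of Theorem 3

**Blow-up for $a<1/2$.** Put

$$
g^y=G^y\,\big(vh(u^y)/q,\ vh(u^y)/q,\ m(u^y)\big).
$$

Its entries are nonnegative. By (5) and (12),

$$
\partial_t(q,q,v)=\frac15\int\rho(X_0^y)\,g^y\,\nu(dy),\qquad\partial_tX_0^y=-\big\langle g^y,\partial_t(q,q,v)\big\rangle_{L^2}\le0 .
\tag{17}
$$

For $j\ge5$, define

$$
J_j(t)=\{y:2^{-j}<X_0^y\le2^{1-j}\},\qquad\nu_j=\nu(J_j),\qquad\Gamma_j=\int_{J_j}g^y\,\nu(dy).
$$

Since $0<X_0^y\le\frac1{16}$, we have $\sum_j\nu_j(t)=1$ for every $t<T_*$. Integrate Proposition 7 over $J_j$ and apply the Cauchy–Schwarz inequality in depth. This gives

$$
\nu_j\le C\sqrt j\;2^{3j/4}\,\|\Gamma_j\|_{L^2}.
\tag{18}
$$

Next consider

$$
\Psi_j(t)=\int\min\big\{(X_0^y-2^{-j})_+,\,2^{-j}\big\}\,\nu(dy)\in[0,2^{-j}].
$$

The measure $\nu$ has no atoms and $y\mapsto X_0^y$ is injective, so we may differentiate under the integral. All terms in (17) have the same sign, and $\rho(X_0^y)\ge\frac a22^{j(1-a)}$ on $J_j$. Thus

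$$
-\partial_t\Psi_j=\big\langle\Gamma_j,\partial_t(q,q,v)\big\rangle_{L^2}\ge\frac a{10}\,2^{j(1-a)}\|\Gamma_j\|_{L^2}^2 .
$$

For any $T<T_*$, it follows that $\int_0^T\|\Gamma_j\|_{L^2}^2\,dt\le\frac{10}a2^{-j(2-a)}$. Minkowski's inequality and (18) now yield

$$
\sqrt T=\Big\|\sum_j\nu_j\Big\|_{L^2(0,T)}\le\frac C{\sqrt a}\sum_{j\ge5}\sqrt j\;2^{-j(1-2a)/4}.
$$

The series converges when $a<1/2$, so $T_*<\infty$. By Lemma 10 and monotonicity in time, $\|\vartheta_t\|_{L^\infty}\to\infty$.

Finally, $\int_0^t\|\partial_t\vartheta\|_{L^2}^2\le\mathcal R(\theta_0)\le1$. Hence $\|\vartheta_t-\theta_0\|_{L^2}\le\sqrt t$.

**Global existence for $a\ge1/2$.** Both $q$ and $v$ are largest at $s=0$. Let $Y=q(0)^2+v(0)^2$. By (12) and (13),

$$
\partial_tY=2v(0)\,(\mathsf M+\mathsf H)(0)\le2\sqrt Y\,\sup_y\rho(X_0^y).
\tag{19}
$$

Since $X_0^y\ge q(0)^{-2}\ge1/Y$, we obtain $\partial_tY\le2Y^{3/2-a}\le2Y$. So $T_*=\infty$. ∎

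## Appendix D. Breakdown: proofs of Proposition 8 and Theorem 4

### D.1. Proof of Proposition 8

Let $X=X^{1/32}$, the lowest of the trajectories $X^y$. By (17), $X_0$ is nonincreasing in time. Its limit as $t\uparrow T_*$ is zero, since otherwise (19) would prevent blow-up. Proposition 6 and the $L^2$ bound give a constant $B$, independent of $t$, such that

$$
8\le q,v\le Bs^{-1/2},\qquad X\ge q^{-2}\ge s/B^2,\qquad0\le\dot X\le v .
\tag{20}
$$

Implied constants below depend only on $B$.

Run (1) with weights $\tilde\theta$ from $(0,\mu_\delta^\circ)$. Write the positions of the two context atoms as $\bar z\pm w$, so that $\bar z_0=0$ and $w_0=4e_2$. Then

$$
\dot x=\tilde V\bar z+\tilde Vw\,\tanh\big(\langle\tilde Qx,\tilde Kw\rangle+\delta\big).
$$

Since $\int_0^s|\tilde V|=O(\sqrt s)$, all tokens stay bounded, and they have moved by $O(\sqrt s)$ at depth $s$. The range of $V$ is $\mathbb Re_1$, so their other coordinates have moved by only $O(\varepsilon s)$. Consequently,

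$$
[\tilde V\bar z]_1=O(\varepsilon v\sqrt s),\qquad[\tilde Vw]_1=v\,(4+O(\varepsilon)),
$$

$$
\tilde Kw=q\,(4e_1+O(\varepsilon)),\qquad\tilde Qx=q[x]_1\,(e_1+O(\varepsilon))+O(\varepsilon s).
$$

Using $qs\le B\sqrt s$, we find

$$
\langle\tilde Qx,\tilde Kw\rangle=(4+O(\varepsilon))\,q^2[x]_1+O(\varepsilon\sqrt s).
$$

Fix $\varepsilon$ small, depending only on $B$. Whenever $[x]_1\ge0$,

$$
[\dot x]_1\ge v\Big(3\tanh\big(3q^2[x]_1+\delta\big)-\tfrac12\sqrt s\Big).
$$

Let $\zeta=[x]_1/X$ and $F(\zeta)=3\tanh(3\zeta+\delta)-\zeta$. By (20), whenever $\zeta\ge0$,

$$
\dot\zeta\ge\frac vX\Big(F(\zeta)-\tfrac12\sqrt s\Big).
\tag{21}
$$

The function $F$ is concave on $[0,2]$, and $F(2)>\frac12$. Hence $F\ge F_0:=\min(3\tanh\delta,\frac12)>0$ on $[0,2]$.

For $s\le F_0^2$ and $\zeta\in[0,2]$, inequality (21) gives

$$
\dot\zeta\ge\frac{F_0}2\,\frac vX\ge\frac{F_0}2\,\frac{\dot X}X .
$$

Since $X_{F_0^2}\ge F_0^2/B^2$, the ratio $\zeta$ reaches $2$ provided that $X_0\le F_0^2B^{-2}e^{-4/F_0}$. This condition holds for $t$ close to $T_*$. By (21), $\zeta$ cannot fall below $2$ afterwards. Therefore $[x_1]_1\ge2X_1=\frac1{16}$. ∎

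### D.2. Proof of Theorem 4

*(i)* The contexts have at most eight atoms, so $\mathbb EW_1(\mu_0,\widehat\mu_0)\le Cn^{-1/2}$. By (2), $\nabla\mathcal R$ and $\nabla\widehat{\mathcal R}$ differ by $O(n^{-1/2})$ on bounded sets of paths. The flow $\vartheta$ is bounded on $[0,T]$. For large $n$, Grönwall's inequality shows that $\widehat\vartheta$ exists on $[0,T]$ and stays within $O(n^{-1/2})$ of $\vartheta$. Lemma 10 transfers this to OGD.

*(ii)* Let $p_n=\mathbb P(\mathrm{Bin}(n,\frac12)>n/2)$, which tends to $\frac12$. We also have $\widehat{\mathcal R}(\theta_0)\to\mathcal R(\theta_0)\le\frac15$. Choose $n_0$ so that $\widehat{\mathcal R}(\theta_0)<\frac45p_n$ for all $n\ge n_0$.

Take $\varepsilon$ from Proposition 8, and suppose that $\|\widehat\vartheta_t-\vartheta_t\|_{L^\infty}\le\varepsilon$ whenever both flows exist. By Lemma 10, $\widehat\vartheta$ then exists on all of $[0,T_*)$.

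An empirical measure of $\mu_0^\circ$ equals $\mu_\delta^\circ$ for one of finitely many $\delta$, and $\delta>0$ with probability $p_n$. For $t$ close to $T_*$, Proposition 8 shows that all samples of the second type with $\delta>0$ have loss $1$ at $\widehat\vartheta_t$. Thus

$$
\widehat{\mathcal R}(\widehat\vartheta_t)\ge\tfrac45p_n>\widehat{\mathcal R}(\theta_0),
$$

which is impossible along a gradient flow.

There is therefore a time $t_n<T_*$ at which both flows exist and are more than $\varepsilon$ apart. Lemma 10 on $[0,t_n]$ gives the claim.

*(iii)* The flow (1) commutes with negating all tokens. So $x_1(0,\mu_\delta^\circ;\theta)$ is odd in $\delta$, and it vanishes at $\delta=0$. For odd $n$, each of the finitely many possible empirical measures has $\delta\ne0$. Apply Proposition 8 with $\tilde\theta=\vartheta_t$. ∎
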